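# Consistency of Dirichlet process posteriors for censored and truncated survival data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a lifetime enters the sample only if it falls in a random interval, and is then recorded either exactly or as lying in a subinterval. With a Dirichlet process prior and the usual conditional likelihood, we prove that the posterior for the law of the observations is weakly consistent, almost surely and exponentially fast. Neither continuity nor bounded support is required. We assume that the base measure charges every interval charged by the true distribution, and that the masses of the truncation interval under both measures have integrable logarithms. Consistency for the lifetime distribution follows under an identification condition. We also obtain it, in probability and for continuous lifetimes, in a class of left truncated models in which nobody is followed from time zero. Under two-sided truncation ordinary identifiability is not enough: a prior of total mass less than one can be inconsistent even when it is centred at the truth.

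## 1 Introduction

Susarla and Van Ryzin (1976) computed the Bayes estimate of a survival function from right censored data under the Dirichlet process prior of Ferguson (1973). Ghosh and Ramamoorthi (1995, Theorem 1) proved that the posterior is consistent when the lifetime and censoring distributions are continuous and compactly supported. They expected compactness to be unnecessary.

Right censoring is now well understood. Ghosh, Ramamoorthi and Srikanth (1999) returned to the Dirichlet prior, and Kim and Lee (2001, 2004) obtained consistency and Bernstein–von Mises theorems for priors neutral to the right. Such priors have explicit posteriors under right censoring (Hjort, 1990). For priors on hazard rates see De Blasi, Peccati and Prünster (2009) and Castillo and van der Pas (2021).

Survival data are often incomplete in more ways than this. In the model of Turnbull (1976), exact and interval censored records are mixed, and a subject is sampled only if the lifetime lies in a window. Left truncation (Woodroofe, 1985) and double truncation (Efron and Petrosian, 1999) are special cases. Doss (1994) and Zhou (2004) showed how to compute with Dirichlet priors under general censoring. When every record is an interval the model is dominated, and Ghosal and van der Vaart (2007) and Jongbloed, van der Meulen and Pang (2019) give asymptotic results without truncation. We know of no consistency theorem for the Dirichlet posterior under two-sided truncation, or under truncation combined with interval censoring.

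There are two obstacles. Exact records make the model undominated, so the theorem of Schwartz (1965) does not apply, and there is no conjugacy to take its place. Also, truncation puts the unbounded factor $1/P(T)$ into the likelihood for each window $T$, so even a small fraction of the sample cannot simply be neglected.

In section 2 we prove consistency for the law of the observations under censoring and truncation by random intervals, assuming a support condition and a logarithmic moment condition on the windows. The result contains the theorem of Ghosh and Ramamoorthi, without compactness. The proof combines Schwartz's likelihood ratio argument with the reduction to finite partitions that underlies Freedman's (1963) tail-free priors. Its new part is a bound on the influence of the records that do not fit the partition.

Section 3 gives a condition under which the lifetime distribution is recovered. That condition fails under left truncation if nobody enters at time zero. Section 4 proves consistency in a class of such models. It includes data of the kind for which Pan and Chappell (1999) found maximum likelihood to be inconsistent. In the last section we show that under two-sided truncation the posterior mass can escape to infinity.

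## 2 Dirichlet process prior with censoring and truncation

An *interval* is a set $(l,r]\cap\mathbb R$ with $-\infty\le l<r\le\infty$. A *design* $s$ consists of

- a window $T=(u,v]$;
- finitely many cut points $u=c_0<\dots<c_k=v$, where $k$ may depend on $s$;
- a marking of each piece $(c_{j-1},c_j]$ as *exact* or *censoring*.

The pairs $(S_i,X_i)$ are i.i.d. The design $S_i$ has law $\lambda$, and given $S_i$ the lifetime $X_i$ has law $P_0(\cdot\mid T_i)$. We observe $T_i$. We also observe $X_i$ if it lies in an exact piece, and otherwise the censoring piece $A_i$ containing it. The rest of the design need not be recorded. Distribution functions of $P$ and $P_0$ are written $F$ and $F_0$, and $\bar F=1-F$.

Let $P$ have the prior $D_\alpha$, with $0<a=\alpha(\mathbb R)<\infty$. As in Turnbull (1976), inference is conditional on the designs. Put $\alpha_n=\alpha+\sum_{i\le n,\ \rm exact}\delta_{X_i}$. We use the natural version of the posterior,

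$$
\Pi_n(dP)\ \propto\ \frac{\prod_{i\le n,\ \rm censored}P(A_i)}{\prod_{i\le n}P(T_i)}\;D_{\alpha_n}(dP). \tag{1}
$$

Our conditions are the following.

**C 1** *$\alpha(I)>0$ for every interval $I$ with $P_0(I)>0$.*

**C 2** *$\log P_0(T)$ and $\log\alpha(T)$ are $\lambda$-integrable.*

C1 holds for every $P_0$ if $\alpha$ has full support. If it fails, there is a design for which (1) is undefined with positive probability. C2 is void without truncation. In the usual truncation model, design and lifetime are independent in the population and pairs with $X\notin T$ are lost. There $1/P_0(T)$ is $\lambda$-integrable, so the first half of C2 is automatic.

By C1, $D_{\alpha_n}$ is almost surely carried by the distributions that charge the same intervals as $\alpha$, and we restrict $P$ to these. A *test function* is a measurable $f(s,x)\in[0,1]$ that is left continuous in $x$ and constant on each censoring piece of $s$. Set

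$$
H_Pf=\iint f(s,x)\,P(dx\mid T)\,\lambda(ds),
$$

and define $H_0f$ in the same way from $P_0$.

**Theorem 1** *Assume C1 and C2. Then (1) is almost surely proper for all $n$, and for every test function $f$ and every $\eta>0$,*

$$
\limsup_{n\to\infty}\frac1n\log\Pi_n\big(|H_Pf-H_0f|\ge\eta\big)\le-2\eta^2\qquad\text{a.s.}
$$

We use the calculus of gamma processes, for which see Lo and Weng (1989). Let $\Gamma_\beta$ be the law of the gamma random measure $G$ with shape measure $\beta$ and unit scale. Then $G/G(\mathbb R)$ has law $D_\beta$ and is independent of $G(\mathbb R)$. Also $G(dz)\Gamma_\beta(dG)=\beta(dz)\Gamma_{\beta+\delta_z}(dG)$. By iteration,

$$
\prod_iG(A_i)\,\Gamma_\beta(dG)=\int\Gamma_{\beta+\sum_i\delta_{z_i}}(dG)\,\mu(dz) \tag{2}
$$

for a finite measure $\mu$ on $\prod_iA_i$. Adding $\delta_z$ to the shape adds $e\delta_z$ to $G$, where $e$ is an independent standard exponential variable.

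**Lemma 1** *Let $G=G_\alpha+\sum_ie_i\delta_{z_i}$ be a finite sum, with $G_\alpha\sim\Gamma_\alpha$ and independent standard exponential $e_i$. Let $W_i$ be sets with $\alpha(W_i)>0$. Suppose the indices are divided into $k$ groups, of sizes $n_g\ge1$, so that $z_j\in W_i$ whenever $i$ and $j$ are in the same group. Choose a member $i_g$ of each group and put $a_g=\min(1,\alpha(W_{i_g}))$. Then*

$$
E\prod_i\frac1{G(W_i)}\le3\prod_g\frac{2k}{a_g\,(n_g-1)!}.
$$

Proof. Let $s_g=\sum_{i\in g}e_i$, $\gamma_g=G_\alpha(W_{i_g})$ and $\theta_g=a_g/(2k)$. For $i\in g$ we have $G(W_i)\ge s_g$. For the chosen member we use instead $G(W_{i_g})\ge s_g^{1-\theta_g}\gamma_g^{\theta_g}$.

The $s_g$ are independent of each other and of $G_\alpha$, and

$$
Es_g^{\theta_g-n_g}=\frac{\Gamma(\theta_g)}{(n_g-1)!}\le\frac1{\theta_g(n_g-1)!}.
$$

By Hölder's inequality, $E\prod_g\gamma_g^{-\theta_g}\le\prod_g(E\gamma_g^{-a_g/2})^{1/k}$. Finally $E\gamma_g^{-a_g/2}\le\Gamma(a_g/2)/\Gamma(a_g)\le3$. ∎

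Proof of Theorem 1. Fix $\epsilon\in(0,1/2)$.

*Step 1: good and bad records.* Let $\mathcal D$ be a countable dense set containing the atoms of $P_0$. Its first $N$ points cut the line into a finite family $\mathcal C$ of intervals, called cells. Write $B^\circ$ for the union of the cells contained in a set $B$.

An atom of $P_0$ is eventually the right end point of its cell. So for every interval $I$, $P_0$-almost every $x\in I$ lies in $I^\circ$ for large $N$. A left continuous function has only countably many discontinuities. Hence the oscillation of $f(s,\cdot)$ over the cell of $x$ tends to zero for $P_0$-almost every $x$.

Call a design regular if $P_0(T)\ge\epsilon$ and $1-P_0((T^c)^\circ)\le(1+\epsilon)P_0(T)$. The *blocks* of a regular design are

- its censoring pieces $A$ with $P_0(A^\circ)\ge(1-\epsilon)P_0(A)>0$;
- the cells of positive $P_0$-mass that lie inside one of its exact pieces.

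These are disjoint subsets of $T$. Record $i$ is *good* if $S_i$ is regular and $X_i$ lies in a block $B_i$. We then put $\Omega_i=(S_i,B_i)$. Otherwise the record is *bad*, and $\Omega_i=\star$. Define

$$
\ell_P(s,B)=\frac{P(B\mid T)}{P_0(B\mid T)},\qquad \bar f(s,B)=\sup_{x\in B}f(s,x),\qquad \ell_P(\star)=1,\qquad\bar f(\star)=0 .
$$

Let $\rho$ be the probability that a record is bad. By dominated convergence we can fix $N$ so that

$$
\rho\le\lambda(P_0(T)<\epsilon)+\epsilon,\qquad E\bar f(\Omega_1)\le H_0f+\epsilon. \tag{3}
$$

By C2, $\rho\log(1/\epsilon)\to0$ as $\epsilon\to0$.

Let $U=\{P:P(C)\ge(1-\epsilon^2)P_0(C)\text{ for all }C\in\mathcal C\}$. For $P\in U$ and a regular design, $P(T)\le(1+2\epsilon)P_0(T)$, and each block satisfies $P(B)\ge(1-\epsilon)^2P_0(B)$. Thus

$$
\ell_P\ge(1-\epsilon)^2/(1+2\epsilon)\qquad(P\in U). \tag{4}
$$

Among the first $n$ records, let $b$ be the number of bad ones and $n_C$ the number of good exact ones in the cell $C$. Put

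$$
\Phi(G)=\frac{\prod_{\rm bad,\ censored}G(A_i)}{\prod_{\rm bad}G(T_i)\prod_CG(C)^{n_C}},\qquad M=\int\prod_{\rm bad,\ censored}G(A_i)\,d\Gamma_{\alpha_n}.
$$

By C1, $0<M<\infty$ almost surely. With $R_n(dP)\propto\Phi(P)D_{\alpha_n}(dP)$, formula (1) becomes

$$
\Pi_n(dP)\propto\prod_{i\le n}\ell_P(\Omega_i)\,R_n(dP). \tag{5}
$$

The function $\Phi$ is homogeneous of degree $a-\alpha_n(\mathbb R)$. So $R_n$ is also the law of $G/G(\mathbb R)$ under the normalized measure $\Phi\,d\Gamma_{\alpha_n}$. In the next three steps we show that $R_n$ is proper and bound $R_n(U)$ from below.

*Step 2: labels.* We may write $X_i=F_0^{-1}(\zeta_i)$, where, given $S_i$, the variable $\zeta_i$ is uniform on $(F_0(u_i),F_0(v_i))$. The *label* $J_i$ is the largest open dyadic interval that contains $\zeta_i$ and is contained in this range. Let $2^{-m_i}$ be its length, and let $K_J$ be the convex hull of $F_0^{-1}(J)$. Then

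$$
X_i\in K_{J_i}\subset T_i. \tag{6}
$$

The length $2^{-m_i}$ is at least half the distance from $\zeta_i$ to the ends of its range. That distance is $P_0(T_i)$ times a uniform variable on $(0,1/2)$, so $Em_1<\infty$ by C2.

The number $k_n$ of distinct labels among the first $n$ records satisfies

$$
k_n\le2\sqrt n+\frac2{\log_2n}\sum_{i\le n}m_i1\{m_i>\tfrac12\log_2n\}=o(n/\log n)\quad\text{a.s.} \tag{7}
$$

*Step 3: an upper bound for $\int\Phi\,d\Gamma_{\alpha_n}$.* For a bad censored record, split $A_i$ into $A_i^0=A_i\cap K_{J_i}$ and the parts $A_i^-$ and $A_i^+$ to the left and right of $K_{J_i}$. By (6), the interval $A_i$ meets $K_{J_i}$. Therefore the sets $A_i^+$ with a common label are nested, and so are the sets $A_i^-$.

Expanding the numerator of $\Phi$ gives at most $3^b$ terms. Fix one. It selects a sign $\sigma_i\in\{-,0,+\}$ for each bad censored record, and we give the bad exact records the sign $0$. Group the bad records by $(J_i,\sigma_i)$, and let $n_g$ be the group sizes. A group is *inner* if its sign is $0$, and *outer* otherwise.

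In each outer group keep only a member whose set $A_i^{\sigma_i}$ is smallest, and call this set $A_g$. For the other members use $G(A_i^{\sigma_i})/G(T_i)\le1$. Apply (2) to the remaining numerator. The mixing measure has total mass

$$
M'=\int\prod_{\rm inner,\ censored}G(A_i^0)\prod_{g\ \rm outer}G(A_g)\,d\Gamma_{\alpha_n}.
$$

In each component of the mixture, every remaining factor in the denominator has its own exponential atom. Lemma 1 applies with the following groups:

- the good exact records in each cell $C$, with $W_i=C$;
- each inner group, with $W_i=T_i$, since all its atoms lie in $K_J$;
- each retained outer record by itself, with $W_i=T_i$.

To compare $M'$ with $M$ we use the same mixture. Each $A_g$ carries its own exponential atom, and $A_g\subset A_i$ for $i\in g$. Hence

$$
M\ge\int\prod_{\rm inner,\ censored}G(A_i^0)\prod_{g\ \rm outer}G(A_g)^{n_g}\,d\Gamma_{\alpha_n}\ge M'\prod_{g\ \rm outer}(n_g-1)! .
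$$

The number $k$ of groups is at most $\min(n,|\mathcal C|+3k_n)$. So the integral of our term is at most

$$
3(2n^2)^k\Big(\prod a_g^{-1}\Big)\frac{M}{\prod_Cn_C!\,\prod_gn_g!},
$$

where the last product runs over all groups of bad records.

By (7), $(2n^2)^k=e^{o(n)}$. Apart from a constant coming from the cells, $\sum\log(1/a_g)$ is at most the sum of the $3k_n$ largest values of $\log^+(1/\alpha(T_i))$, $i\le n$. This is $o(n)$ almost surely, by C2 and the strong law. Both bounds are uniform over the terms.

Give the pair $(J,\sigma)$ the weight $4^{-m}/6$ when $J$ has length $2^{-m}$. These weights sum to one, so the multinomial theorem gives $b!/\prod_gn_g!\le\prod_{\rm bad}(6\cdot4^{m_i})$. Summing over the terms,

$$
\int\Phi\,d\Gamma_{\alpha_n}\le e^{o(n)}\,\frac{M\,18^b\,4^{\sum_{\rm bad}m_i}}{b!\prod_Cn_C!}. \tag{8}
$$

In particular $R_n$ is proper. So is $\Pi_n$, because $0<P(B_i\mid T_i)\le1$.

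*Step 4: the mass of $U$.* Use $G(T_i)\le G(\mathbb R)$ and apply (2) to the whole numerator of $\Phi$. The mixing measure has mass $M$. In each component the $G(C)$ are independent gamma variables with shapes $\alpha(C)+b_C+n_C$, where $\sum_Cb_C=b$. Cells with $\alpha(C)=0$ carry no mass and are ignored.

The factor $G(C)^{-n_C}$ lowers the shape to $x=\alpha(C)+b_C$ and contributes the constant

$$
\frac{\Gamma(x)}{\Gamma(x+n_C)}\ge\frac{\epsilon^x(1-\epsilon)^{n_C}}{n_C!}.
$$

This inequality says that a negative binomial probability is at most one.

After this change the cell masses are those of $G_\alpha+G'$, where $G'$ is independent of $G_\alpha$ and its total mass is gamma with shape $b$. By C1, the event

$$
G_\alpha(\mathbb R)\le1-\epsilon^2/2,\qquad G_\alpha(C)\ge(1-\epsilon^2)P_0(C)\ \text{ for all }C
$$

has a positive probability that does not depend on $n$. The event $G'(\mathbb R)\le\epsilon^2/2$ has probability at least $e^{-1}(\epsilon^2/2)^b/b!$. When both occur, $G(\mathbb R)\le1$ and $G/G(\mathbb R)\in U$. Therefore, for some $c>0$ independent of $n$,

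$$
\int_{G/G(\mathbb R)\in U}\Phi\,d\Gamma_{\alpha_n}\ge c\,\frac{M(1-\epsilon)^n(\epsilon^3/2)^b}{b!\prod_Cn_C!}.
$$

On dividing by (8), $M$ and the factorials cancel. The strong law gives, almost surely,

$$
\liminf_n\frac1n\log R_n(U)\ge\log(1-\epsilon)-\rho\log\frac{36}{\epsilon^3}-E[m_1;\text{ bad}]\log4. \tag{9}
$$

The right side tends to zero with $\epsilon$.

*Step 5: the likelihood ratio argument.* Let $\mathcal V=\{P:H_Pf\ge H_0f+\eta\}$ and $t=4\eta$. For a fixed $P\in\mathcal V$, disjointness of the blocks and Hoeffding's lemma give

$$
E\big[\ell_P(\Omega_1)e^{-t\bar f(\Omega_1)}\big]\le\rho+H_Pe^{-tf}\le\rho+e^{-tH_0f-2\eta^2}=:q .
$$

Condition on $\Omega_1,\dots,\Omega_n$. The bad records are then i.i.d., the good exact values in $C$ are i.i.d. from $P_0(\cdot\mid C)$, and all are independent. Thus $E[R_n\mid\Omega_1,\dots,\Omega_n]$ depends only on the counts $(b,(n_C))$. It is one of at most $(n+1)^{|\mathcal C|+1}$ nonrandom probability measures. Bounding it by their sum,

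$$
E\int_{\mathcal V}\prod_{i\le n}\ell_P(\Omega_i)e^{-t\bar f(\Omega_i)}\,R_n(dP)\le(n+1)^{|\mathcal C|+1}q^n .
$$

By Markov's inequality, the Borel–Cantelli lemma, the strong law and (3),

$$
\limsup_n\frac1n\log\int_{\mathcal V}\prod_{i\le n}\ell_P(\Omega_i)\,R_n(dP)\le t(H_0f+\epsilon)+\log q\quad\text{a.s.}
$$

The right side tends to $-2\eta^2$ as $\epsilon\to0$. By (4) and (9), the normalizing constant in (5) is eventually at least $e^{-n\delta(\epsilon)}$, where $\delta(\epsilon)\to0$. Let $\epsilon\to0$ along a sequence, and repeat the argument for $1-f$. ∎

**Remark 1** *Right censoring at $Y\sim Q_0$ has $T=\mathbb R$, exact piece $(-\infty,Y]$ and censoring piece $(Y,\infty)$. Formula (1) is then the marginal posterior of $P$ when the censoring law has an independent Dirichlet prior. For $f=1\{x\le t\le Y\}$ we have $H_Pf=F(t)Q_0[t,\infty)$. So under C1 alone, the posterior of $F(t)$ is exponentially consistent whenever $Q_0[t,\infty)>0$. If $F_0$ is continuous and $\bar F_0(t)>0$ implies $Q_0(t,\infty)>0$, monotonicity gives consistency in the supremum norm. This recovers Theorem 1 of Ghosh and Ramamoorthi (1995), without compact supports or continuity of $Q_0$.*

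## 3 A sufficient condition for recovering the lifetime distribution

A point is *visible* in a design if it is a cut point or lies in an exact piece. Let $\mathcal F$ consist of the nondecreasing functions $F:[-\infty,\infty]\to[0,1]$ such that $F(-\infty)=0$, $F(\infty)=1$, $F(l)=F(r)$ whenever $\alpha(l,r]=0$, and

$$
F(x)-F(u)=P_0\big((u,x]\mid T\big)\,\big(F(v)-F(u)\big) \tag{10}
$$

for $\lambda$-almost every design and all its visible points $x$. No continuity is imposed, even at $\pm\infty$. Under C1, $F_0\in\mathcal F$.

**Theorem 2** *Assume C1 and C2. If all members of $\mathcal F$ agree at $x_0$, then for every $\eta>0$,*

$$
\limsup_n\frac1n\log\Pi_n\big(|F(x_0)-F_0(x_0)|\ge\eta\big)<0\quad\text{a.s.}
$$

*In particular, if $\mathcal F=\{F_0\}$, then $\Pi_n$ converges weakly to $\delta_{P_0}$ almost surely.*

Proof. Consider the following countably many choices of a visible point $\xi(s)$: the $j$th cut point, or a fixed point of $\mathcal D$. In either case use $v$ instead if that point does not exist or is not visible. Let $\mathcal G$ consist of the test functions $1_\Sigma(s)1\{x\le\xi(s)\}$, where $\Sigma$ runs through a countable algebra generating the Borel sets of designs.

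Since $\mathcal G$ is countable, it is enough to show that if $H_{P_k}f\to H_0f$ for all $f\in\mathcal G$, then $F_k(x_0)\to F_0(x_0)$. For then the event in the theorem lies in a finite union of events covered by Theorem 1.

By Helly's theorem we may assume that $F_k$ converges pointwise to some $F$. For each $\xi$, the bounded functions $P_k((u,\xi]\mid T)$ converge weakly in $L^2(\lambda)$ to $P_0((u,\xi]\mid T)$. On $\{F(v)>F(u)\}$ they also converge pointwise. The two limits agree almost everywhere, which is (10) at $x=\xi$. On $\{F(v)=F(u)\}$, (10) is trivial.

Any other visible point is interior to an exact piece and is a continuity point of $F_0$. There (10) follows by monotonicity from its validity at nearby points of $\mathcal D$. Hence $F\in\mathcal F$, and $F(x_0)=F_0(x_0)$. ∎

**Corollary 1** *Assume C1 and C2. Suppose $\alpha$ is carried by the union of intervals $I_1,\dots,I_k$, each of which lies inside an exact piece with positive probability, and that $P_0(I_j\cap I_{j+1})>0$ for $j<k$. Then the posterior is almost surely consistent at $P_0$.*

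Proof. By (10), the increments of any $F\in\mathcal F$ on $I_j$ are a constant multiple of those of $F_0$. The overlaps force the constants to agree, and the total mass forces them to equal one. ∎

This applies to doubly truncated data with no smoothness assumptions. The overlap requirement is a connectedness condition of the kind introduced by Vardi (1985).

## 4 Left truncation

In this section $\alpha$ and $P_0$ are carried by $(0,\infty)$, and $T=(u,\infty)$ with $u>0$. If $\alpha$ charges every interval $(0,t]$, then $\mathcal F$ contains $1\{x>0\}$, which places all the mass before every entry time. Theorem 2 cannot exclude this limit. We exclude it under two further conditions, the first of which is an identification condition.

**C 3** *If $g:(0,\infty)\to[0,\infty)$ is nonincreasing and $g(x)\bar F_0(u)=g(u)\bar F_0(x)$ for $\lambda$-almost every design and all its finite visible points $x$, then $g$ is a constant multiple of $\bar F_0$.*

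**C 4** *There are $t_1\le t_2$, with $F_0(t_1)>0$ and $F_0(t_2)<1$, such that almost surely every censoring piece $(l,r]$ with $l<t_1$ has $r=\infty$ or $t_1\le r\le t_2$.*

**Theorem 3** *In this setting, let $F_0$ be continuous and assume C1–C4. Then for every $\delta>0$, $\Pi_n(\sup_x|F(x)-F_0(x)|>\delta)\to0$ in probability.*

Proof. *Step 1: the distribution beyond $t$.* Fix $t>0$ with $\bar F_0(t)>0$, and let $\bar F^t$ be the survival function of $P(\cdot\mid X>t)$. We claim that its posterior is consistent in the supremum norm.

Take $P_k$ as in the proof of Theorem 2. Along a subsequence, $\bar F_k/\bar F_k(t)$ converges pointwise to some $g:(0,\infty)\to[0,\infty]$ with $g(t)=1$. Compare weak and pointwise limits as before. For almost every design, a visible $x$ with $g(u)=\infty>g(x)$ must have $\bar F_0(x)=0$.

It follows that $\bar F_0\,1\{g=\infty\}$ solves the equations in C3. It vanishes at $t$, so it vanishes everywhere, and $g$ is finite. The same comparison now shows that $g$ solves the equations, so $g=\bar F_0/\bar F_0(t)$. Continuity makes the convergence uniform on $[t,\infty)$, and Theorem 1 proves the claim.

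It remains to show that $F(t)$ is small under the posterior when $t$ is small. Take $\eta>0$ so small that $p=1-e^{\eta/2}\bar F_0(t_1)>0$, and then $t<t_1$ with $\bar F_0(t)>e^{-\eta/2}$. By the claim, the event

$$
\mathcal E=\{\bar F^t(r)\le e^{\eta/2}\bar F_0(r)\text{ for all }r\in[t_1,t_2]\}
$$

has posterior probability tending to one.

*Step 2: the posterior before $t$.* Let $(l_i,r_i]$ be the first censoring piece of $S_i$, with $l_i=\infty$ if there is none. The points $u_i$ and $l_i$ cut $(0,t]$ into intervals $I_j=(x_{j-1},x_j]$. Put $V_j=P(I_j)/\bar F(x_{j-1})$, so that $F(t)\le\sum_jV_j$. Under a Dirichlet process the $V_j$ are independent beta variables, independent of $\bar F^t$ (Doksum, 1974).

Let $y_j$ count the subjects with $I_j\subset(u_i,l_i]$ and $X_i>x_{j-1}$. Let $d_j$ count those among them with $X_i\in I_j$. For $i$ in $\mathcal I=\{i:l_i<t,\ X_i>l_i,\ r_i<\infty\}$, put

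$$
\Delta_i=1\{X_i\le r_i\},\qquad q_i=\bar F^t(r_i)\prod_{I_j\subset(l_i,t]}(1-V_j).
$$

By (1) and C4, the posterior of $(V_j)$ given $\bar F^t$ is the product of the laws

$$
\mathrm{Beta}\big(\alpha(I_j)+d_j,\ \alpha(x_j,\infty)+y_j-d_j\big), \tag{11}
$$

reweighted by $L=\prod_{i\in\mathcal I}(1-q_i)^{\Delta_i}q_i^{1-\Delta_i}$. A zero first parameter means that $V_j=0$.

Let $\mu_n$ be the sum of the means of the laws (11). Given the designs and $y_j$, the count $d_j$ is binomial with success probability $P_0(I_j)/\bar F_0(x_{j-1})$. Hence

$$
E\mu_n\le\frac{\alpha(0,t]}{\alpha(t,\infty)}+\frac{F_0(t)}{\bar F_0(t)}. \tag{12}
$$

Number the members of $\mathcal I$ in increasing order of $l_i$, breaking ties by index. Set

$$
\bar q_i=e^{-\eta/2}\bar F_0(r_i),\qquad Z_i=\Delta_i\frac{\bar q_i}{1-\bar q_i}-(1-\Delta_i).
$$

Given the designs and $\mathcal I$, the $Z_i$ are independent and bounded in absolute value by $1/F_0(t_1)$. Their means are

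$$
\frac{\bar q_i-\bar F_0(r_i)/\bar F_0(l_i)}{1-\bar q_i}\le-(1-e^{-\eta/2})\bar F_0(t_2).
$$

Let $K$ be the last index at which the partial sum of the $Z_i$ is positive, with $K=0$ if there is none. By Hoeffding's inequality, for fixed $\eta$ the variable $K$ is bounded in probability, uniformly in $n$ and $t$. Call $j$ *early* if at most $K$ members of $\mathcal I$ have $l_i\le x_{j-1}$, and *late* otherwise.

In the next two steps we condition on the data and on a value of $\bar F^t$ in $\mathcal E$.

*Step 3: early indices.* The early $V_j$ occur in at most $K$ factors of $L$. Fix the late variables, and divide $L$ by its value when all early variables are zero. The ratio is at most $p^{-K}$, and it is at least $2^{-K}$ when $\sum_{\rm early}V_j\le1/2$. If $\mu_n\le1/4$, the latter event has probability at least $1/2$ under (11). Then

$$
E\sum_{\rm early}V_j\le2(2/p)^K\mu_n. \tag{13}
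$$

*Step 4: late indices.* We first bound an overshoot. Let $V\sim\mathrm{Beta}(\beta,\gamma)$, with $\gamma\ge\gamma_0=\alpha(t_1,\infty)>0$. We claim that for $0\le y\le\eta$,

$$
E[V\mid V>y]\le EV+\omega(\eta),\qquad\frac1{\omega(\eta)}=\int_0^1\frac{\gamma_0(1-w)^{\gamma_0-1}}{\eta+w}\,dw. \tag{14}
$$

Note that $\omega(\eta)\to0$ as $\eta\to0$. To prove (14), assume $0<y<1$ and let $h$ be the density of $V$. Integrating the derivative of $v(1-v)h(v)$ gives

$$
E[V\mid V>y]=EV+\frac{y(1-y)h(y)}{(\beta+\gamma)\Pr(V>y)}.
$$

Since $(v/y)^{\beta-1}\ge y/v$ for $v\ge y$, the substitution $v=y+(1-y)w$ gives

$$
\Pr(V>y)\ge y(1-y)h(y)\int_0^1\frac{(1-w)^{\gamma-1}}{\eta+w}\,dw .
$$

Now (14) follows because $\mathrm{Beta}(1,\gamma)$ decreases stochastically in $\gamma$.

Suppose $j$ is late and $\sum_{k\ge j}V_k>\eta$. Then $q_i\le\bar q_i$ whenever $l_i\le x_{j-1}$. The derivative of $\log L$ with respect to $-\log(1-V_j)$ is therefore at most

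$$
\sum_{i\in\mathcal I,\ l_i\le x_{j-1}}Z_i\le0 .
$$

If the late variables have sum greater than $\eta$, let $\tau$ be the largest $j$ with $\sum_{k\ge j}V_k>\eta$. Condition on $\tau$, on the $V_k$ with $k>\tau$, and on the early variables. The remaining variables have the product law (11), with $V_\tau$ conditioned to exceed a number $y\in[0,\eta]$, reweighted by a function that is nonincreasing in each coordinate. Such a reweighting cannot increase the mean of any coordinate. By (14),

$$
E\sum_{\rm late}V_j\le\eta+\omega(\eta)+\mu_n. \tag{15}
$$

*Step 5: conclusion.* On $\{\mu_n\le1/4\}$, (13) and (15) give

$$
\int_{\mathcal E}F(t)\,d\Pi_n\le\eta+\omega(\eta)+\big(1+2(2/p)^K\big)\mu_n .
$$

By (12), for fixed $\eta$ the last term tends to zero in probability as $t\to0$, uniformly in $n$. Also

$$
\sup|F-F_0|\le F(t)+F_0(t)+\sup|\bar F^t-\bar F_0^t| .
$$

Let $n\to\infty$, then $t\to0$, and then $\eta\to0$. ∎

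**Remark 2** *Let $F_0$ be continuous. For left truncation with right censoring at $Y$, C4 is automatic. C3 holds if $\lambda(u<x<Y)>0$ for every $x>0$ with $\bar F_0(x)>0$, because $g/\bar F_0$ is then locally constant.*

*For a second example, let $P_0$ have full support on $(0,\infty)$ and let $u$ have a positive density there. Suppose each subject is inspected only once, after an independent delay uniform on $[1,2]$. Then C4 holds with $t_1=1$ and $t_2=3$. In C3 the ratio $g/\bar F_0$ is constant almost everywhere, hence everywhere by monotonicity. So Theorem 3 applies under C1 and C2. These are left truncated current status data, for which the maximum likelihood estimate can be inconsistent (Pan and Chappell, 1999).*

## 5 An example of inconsistency

The class $\mathcal F$ in Theorem 2 admits functions that put mass at infinity. The following example shows that they cannot be left out.

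**Theorem 4** *Let $0<a<1$. There are a distribution $P_0$ with support $\{0,1,2,\dots\}$ and an independent two-sided truncation mechanism, without censoring, that identifies $P_0$ among the distributions on this set and has the following property. With $\alpha=aP_0$, conditions C1 and C2 hold, but for some $c>0$,*

$$
\Pi_n\big(P\{0\}\le e^{-cn^{1/11}}\big)\to1\quad\text{in probability.}
$$

Proof. Fix $B>(1+a)/(1-a)$. Let $p_j=P_0\{j\}$ be proportional to $(j+1)^{-2}$ for even $j$ and to $B(j+1)^{-2}$ for odd $j$. For $j\ge1$, the $j$th window is $(j-2,j]$, which contains the integers $j-1$ and $j$. Its probability $\lambda_j$ is proportional to $j^{-5}$ for odd $j$ and to $j^{-4}$ for even $j$.

Since $\sum_j\lambda_j/(p_{j-1}+p_j)<\infty$, this law arises from independent truncation. C1 and C2 hold. The ratios $p_j/p_{j-1}$ are identified, and they determine $P_0$.

Among the records with the $j$th window, let $w_j$ count those equal to $j$ and $l_j$ those equal to $j-1$. Their means $W_j$ and $L_j$ are of order $n\lambda_j$, and $W_j/L_j=p_j/p_{j-1}$. Put $J=\lfloor n^{2/11}\rfloor$, and let all sums run over $1\le j\le J$. Then

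$$
\min_{j\le J}W_j\asymp n^{1/11},\qquad\sum W_j^{-1}\asymp n^{1/11},\qquad\sum W_j^{-2}=O(1),
$$

and the same holds for $L_j$. By Chernoff's bound, with probability tending to one, $|w_j-W_j|\le W_j^{3/5}$ and $|l_j-L_j|\le L_j^{3/5}$ for all $j\le J$. We work on this event.

Let $\theta_j=\log(P\{j\}/P\{j-1\})$. Under the prior, $P[j,\infty)$ is a beta variable independent of the $\theta_k$ with $k\ne j$. Its logit differs from $\theta_j$ by a function of those variables. So the logarithm of the conditional prior density of $\theta_j$ has derivative

$$
\alpha[j,\infty)-aP[j,\infty)\ge-a .
$$

The likelihood depends on $\theta_j$ through $e^{w_j\theta_j}(1+e^{\theta_j})^{-w_j-l_j}$. Hence, given the other coordinates, $\theta_j$ is under the posterior stochastically larger than the logit $\theta_j'$ of a $\mathrm{Beta}(w_j-a,\,l_j+a)$ variable. By successive conditioning, $\sum\theta_j$ is stochastically larger than a sum of independent $\theta_j'$.

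That sum has variance $O(n^{1/11})$ and mean $\sum[\psi(w_j-a)-\psi(l_j+a)]$, where $\psi$ is the digamma function. From $\psi(x)=\log x-1/(2x)+O(x^{-2})$,

$$
\psi(w_j-a)=\log W_j+\frac{w_j-W_j}{W_j}-\frac{a+1/2}{W_j}-\frac{(w_j-W_j)^2}{2W_j^2}+O(W_j^{-6/5}).
$$

The same expansion holds for $\psi(l_j+a)$, with $l_j$, $L_j$ and $-a$ in place of $w_j$, $W_j$ and $a$.

The counts are multinomial. So $\sum(w_j-W_j)/W_j$ has mean zero and variance at most $\sum W_j^{-1}$. The sum $\sum(w_j-W_j)^2/W_j^2$ has mean $\sum W_j^{-1}-J/n$ and variance $O(\sum W_j^{-2}+J^2/n)=O(1)$. Therefore

$$
\sum[\psi(w_j-a)-\psi(l_j+a)]=\log\frac{p_J}{p_0}+\sum\Big(\frac{1-a}{L_j}-\frac{1+a}{W_j}\Big)+o_P(n^{1/11}).
$$

The first term is $O(\log n)$, and the even indices contribute $O(J^5/n)=o(1)$. Along the odd indices $W_j/L_j\to B$, so they contribute at least $3cn^{1/11}$ for some $c>0$.

By Chebyshev's inequality, the posterior probability that $\sum\theta_j\ge cn^{1/11}$ tends to one in probability. Since $P\{0\}=P\{J\}\exp(-\sum\theta_j)$, the theorem follows. ∎

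**Remark 3** *In this example Theorem 1 shows that every fixed ratio $P\{j\}/P\{0\}$ is estimated consistently. The posterior mass escapes to infinity nonetheless. We do not know whether there is such an example with interval windows for every total mass $a$, or whether C2 can be omitted from Theorem 1.*
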